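# Attack-Agnostic Test-Time Adaptation: Two Attacks at a Time Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a defender that adapts to an unlabeled, adversarially perturbed test batch without being told which of $k$ attack types produced it. Our main result is that such defenses compose. If every *two* types can be withstood with error $\eta$, then one defender withstands *all* of them with error arbitrarily close to $2\eta$, using $O(\log k)$ times as much data. The reduction is black-box, the factor 2 and the logarithmic batch size are optimal, and the statement fails for fixed classifiers. We then find the exact value of the game. Every adaptation algorithm can be matched, against all types at once, by one that only evaluates pretrained classifiers and domain discriminators. For norm-based attacks, the value is within a factor 2 of the classic robust risk at the worst midpoint of two balls. Finally, in the Gaussian data model we give a polynomial-time defender whose error tends to zero, while every fixed classifier is at chance even when the distribution is known.

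## 1 Introduction

Test-time adaptation revises a model using the unlabeled points that it is about to classify (Sun et al., 2020). Anonymous (2020) proposed it as a defense against adversarial examples. The attacker must commit to a batch before the defender adapts, so the classic minimax game becomes a *maximin* game. Their main motivation was that this game might have *attack-agnostic* solutions, which are not tailored to one kind of perturbation. Their candidate was the distribution-matching method DANN (Ganin et al., 2016). They closed by asking whether its robustness can be proved, why distribution matching helps, and whether robust adaptation needs the source data.

Later work has left the attack-agnostic question largely open. Adaptive attacks broke DANN and other heuristic defenses (Chen et al., 2022; Croce et al., 2022). The general guarantees that we know of either give the learner the perturbation set (Montasser et al., 2022) or let it abstain (Goldwasser et al., 2020). The theory of robustness to several attack types concerns fixed classifiers (Tramèr & Boneh, 2019; Lechner et al., 2023).

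We therefore ask: *which families of attacks can a single adaptation algorithm withstand, and how?*

We first show that the only obstructions involve two attack types (Theorem 1). Defenders for the pairs can be combined, without test labels, into a defender for the whole family at twice the error. Starting from $q$-tuples lowers the factor to $1+O(q^{-1/2})$, and we find the optimal factor for binary labels. The result holds for arbitrary attack types, for unknown distributions and under domain shift. In its simplest form, it turns models that were adversarially trained on two attacks each into a defense against all $k$, using only their predictions on the batch.

We then solve the game (Theorem 2). Its value is given by an ordinary adversarial training objective for a model with two heads, a classifier and a domain discriminator. Such models can replace any adaptation algorithm with no loss in risk, even on a stream. For norms the value has a geometric description (Theorem 3), and we determine how the batch size trades off against the radius for an arbitrary family of norms (Theorem 4).

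Lastly, we separate maximin from minimax in the Gaussian data model (Theorem 5). The separations of Anonymous (2020) and Chen et al. (2021) concern an unknown distribution and a limited labeled sample. Ours survives unlimited training data and computation.

Section 2 fixes notation and Section 3 defines the threat model. Section 4 states the results, and Section 5 returns to the three questions above. Proofs and related work are in the appendices.

## 2 Preliminaries

The label set $\mathcal Y$ is finite. A prediction is a distribution $u\in\Delta(\mathcal Y)$, sampled with private coins, and its loss is $\ell(u,y)=1-u(y)$. For a batch of size $m$, put $L(\mathbf u,\mathbf y)=\frac1m\sum_i\ell(u_i,y_i)$.

An *attack type* $N$ assigns to each $x\in\mathcal X$ a set $N(x)\ni x$. The robust risk of a fixed classifier $f:\mathcal X\to\Delta(\mathcal Y)$ on the target distribution $P$ is
$$R(f;N)=\mathbb E_{(x,y)\sim P}\sup_{z\in N(x)}\ell(f(z),y).$$
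As usual, suprema and infima inside expectations are assumed measurable.

**A constant.** Let $\mathrm{dis}(y^1,\dots,y^q)$ be the fraction of these labels that differ from a most frequent one. For $q\ge2$, let $\lambda_q$ be the least constant such that
$$1-\max_c p(c)\le\lambda_q\,\mathbb E_{y^1,\dots,y^q\sim p}\,\mathrm{dis}(y^1,\dots,y^q)\qquad\text{for all }p\in\Delta(\mathcal Y),\tag{1}$$
where the draws are independent. Let $\gamma_q=\mathbb E|\xi_1+\dots+\xi_q|/q$ for independent uniform signs $\xi_s$. Lemma 1 shows that
$$\lambda_2=2,\qquad \lambda_q\le\min\{2,\,1+8/\sqrt q\},\qquad \lambda_q=\frac1{1-\gamma_q}\ \text{ if }|\mathcal Y|=2.\tag{2}$$

## 3 Threat model

**Definition 1 (Attack-agnostic maximin threat model).** *A family $N_1,\dots,N_k$ of attack types is public, with $k\ge2$. An $(n,m)$-defender $\Gamma$ plays as follows.*

**Before the game**
- *The attacker secretly picks a type $j$.*
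- *Nature draws $n$ i.i.d. source examples $D$ and, independently, $m$ i.i.d. target examples $V=((x_i,y_i))_{i\le m}$.*

**Training time**
- *The defender trains any number of models on $D$. Public training coins are counted as part of $D$.*

**Test time**
- *Knowing $\Gamma$, $D$ and $V$, the attacker submits $U=(z_i)_{i\le m}$ with $z_i\in N_j(x_i)$.*
- *The defender outputs $\Gamma(D,U)\in\Delta(\mathcal Y)^m$.*

**Evaluation.** *The risk against type $j$ is $r_j(\Gamma)=\mathbb E_{D,V}\sup_U L(\Gamma(D,U),\mathbf y)$.*

For given source and target distributions, the *value* of the game is $v=\inf\max_j r_j(\Gamma)$, with the infimum over all $n$, $m$ and $\Gamma$.

**Modeling differences.** **(1)** With a single type, this is the maximin model of Anonymous (2020). Hiding the type is how we formalize being attack agnostic. **(2)** The minimax counterpart is $\inf_f\max_jR(f;N_j)$. There too the attacker uses one type throughout, so the fixed classifier is never required to withstand the union of the types. **(3)** When $m=1$, the map $z\mapsto\Gamma(D,z)$ is a fixed classifier. Any advantage of adaptation must therefore come from the other points in the batch.

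**Restrictions.** A defender is *data-oblivious* if at test time it uses only $U$ and its pretrained models. In the *online* game the points arrive one at a time and each must be labeled on arrival. The attacker then sees the past and the current example, but not future examples.

## 4 Solving the attack-agnostic game

### 4.1 From two attacks to all of them

**Theorem 1 (Maximin defenses compose).** *Let $q\ge2$. Suppose that an $(n,m)$-defender $\Gamma_A$ is given for each nonempty set $A$ of at most $q$ types. For every $T\ge1$ there is a $(Tn,Tm)$-defender $\Gamma$ such that, for all source and target distributions and every $j$,*
$$r_j(\Gamma)\le\lambda_q\Big(\eta_j+\sqrt{2\eta_jb}+b\Big),\qquad\text{where}\quad \eta_j=\max_{A\ni j}r_j(\Gamma_A),\quad b=\frac{(q-1)\ln k}{T}.$$
*The defender $\Gamma$ runs each $\Gamma_A$ a total of $T$ times and solves one linear program of size polynomial in $Tm$, $|\mathcal Y|$ and $k^q$. It needs no other information about the types or the $\eta_j$. It is data-oblivious if the $\Gamma_A$ are.*

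The idea is easiest to see for $q=2$. Arrange the labelings produced by the $\Gamma_{\{j,l\}}$ in a symmetric $k\times k$ table. Every entry in the row of the true type is close to the true labels. The defender cannot identify that row, and other rows may also look consistent. However, *any two rows share an entry*. So every row whose entries nearly agree is close to the truth.

Each $\Gamma_A$ may be a fixed classifier, which gives the following learning guarantee.

**Corollary 1 (VC classes).** *Let the labels be binary, let the source equal the target, and let $\mathcal H$ have VC dimension $d_{\mathcal H}$. Put $\eta_j=\max_l\inf_{h\in\mathcal H}R(h;N_j\cup N_l)$. There is a data-oblivious $(n,M)$-defender such that, for every distribution and every $j$,*
$$r_j\le2\eta_j+O\big(\sqrt{\eta_j\epsilon}+\epsilon\big),\qquad \epsilon=\frac{d_{\mathcal H}+\ln k}{n}+\frac{\ln k}{M}.$$

**Proposition 1 (Sharpness).** *There are binary tasks, each with one known distribution serving as source and target, with the following properties.*

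1. *Let $k\ge q$. Any $q$ types are withstood by a fixed classifier with risk at most $(1-\gamma_q)/2$. Every defender has $\max_jr_j\ge(1-\gamma_k)/2$.*
2. *Let $k$ be a power of two and $0<\eta<1/2$. Any two types are withstood by a fixed classifier with risk at most $\eta$. Every defender with batch size $M$ has $\max_jr_j\ge\frac12\big(1-e^{-(k-1)(2\eta)^M}\big)$.*

Since $\gamma_k\to0$, part 1 shows that $\lambda_q$ is the optimal factor for binary labels, for every $q$. Part 2 shows that a batch of size $\Omega(\log k)$ is necessary. Taking $M=1$, it also shows that *minimax defenses do not compose*: all pairs can be easy while every fixed classifier is at chance.

### 4.2 Valuation of the game

In this subsection the distributions are fixed and $\mathcal X$ is finite. No bound depends on $|\mathcal X|$.

For weights $t\in\Delta([k])$, a *$t$-model* consists of a classifier $f$ and a discriminator $g:\mathcal X\to\mathbb R^k$ satisfying $\sum_jt_jg_j(z)\ge0$ for all $z$. Define
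$$R_j(f,g)=\mathbb E_P\max_{z\in N_j(x)}\big[\ell(f(z),y)+g_j(z)\big],\qquad W(t)=\inf_{t\text{-models}}\ \sum_jt_jR_j(f,g).$$
The discriminator is rewarded for recognizing the attack type. For example, if $\pi(z)$ is a positive probability vector over the types, then $g_j=c\ln(t_j/\pi_j)$ is admissible for positive $t$ and $c$. In that case $R_j$ is, up to a constant, the robust version of the classification loss plus the cross-entropy of a domain discriminator.

**Theorem 2 (Domain discriminators are universal).**

1. *A risk profile $r\in[0,1]^k$ is achievable to within every $\delta>0$ if and only if $\sum_jt_jr_j\ge W(t)$ for all $t$. In particular, $v=\sup_tW(t)$.*
2. *Let $\Gamma$ be any $(n,m)$-defender and $0<\delta<1$. There is a data-oblivious defender with batch size $O(m^2\delta^{-4}\ln k)$ and risk at most $r_j(\Gamma)+\delta$ against every $j$. It evaluates $k^{O(1/\delta^2)}$ pretrained $t$-models on individual points and solves a linear program.*
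3. *For the same $\Gamma$, there is an online defender whose average risk over $M$ points is at most $r_j(\Gamma)+m\sqrt{8\ln k/M}$ against every $j$. Its only state is $t$. It predicts with a pretrained $t$-model, then multiplies each $t_j$ by $e^{-\theta g_j(z)}$ for a fixed step size $\theta$ and renormalizes.*

Evaluating an adaptation algorithm normally requires a bilevel attack. Each $R_j(f,g)$ involves only a single-level attack on a fixed model, and these quantities certify the resulting defender (Lemma 3). Theorem 2 says that insisting on such a certificate costs nothing in risk.

The discriminator cannot be dropped. Let $x=y$ be a uniform sign. Let one type move $+1$ to $0$ and the other move $-1$ to $0$. Every fixed classifier has risk at least $1/4$ against one of them, while counting the surviving signs gives $v=0$.

### 4.3 Norm-based attacks

Now let $\mathcal X=\mathbb R^d$ and let the labels be binary. A *ball* is a closed convex set $K=-K$, possibly unbounded or of lower dimension. It defines the type $N(x)=x+K$. For a family $\mathcal K$ of balls, put
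$$\kappa(K,K')=\inf_fR\Big(f;\frac{K+K'}2\Big),\qquad\kappa=\sup_{K,K'\in\mathcal K}\kappa(K,K').$$
Thus $\kappa(K,K')$ is the classic minimax risk against one known attack, the Minkowski midpoint of the two balls. The defenders in this subsection may depend on $P$.

**Theorem 3 (The midpoint rule).** *Let $\mathcal K=\{K_1,\dots,K_k\}$.*

1. *If $P$ has finite support, every defender has $r_j+r_l\ge2\kappa(K_j,K_l)$ for all $j,l$.*
2. *For every $P$, $M$ and $\kappa'>\kappa$, some data-oblivious defender with batch size $M$ has $\max_jr_j\le2\kappa'+\sqrt{2\ln k/M}$.*

*Hence $\kappa\le v\le2\kappa$ for finitely supported $P$.*

For infinite families, the batch size determines how much of the radius can be defended.

**Theorem 4 (Batch size against radius).**

1. *Let $\mathcal K$ be any family of balls lying between two centered Euclidean balls whose radii have ratio $\rho$. For $\tau\ge5$ and $\delta>0$, a batch of size*
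$$M\ge8\,\delta^{-2}\,\tau^{4+80d/\tau^2}\,d\ln(4\tau\rho)$$
*suffices for one defender to have risk at most $2\kappa+\delta$ against $K/\tau$ for every $K\in\mathcal K$.*
2. *There are absolute constants $c,C>0$ with the following property. For $1\le\tau\le\sqrt d/16$, some task and some family have $\rho=2\sqrt d$ and $\kappa\le Ce^{-cd/\tau^2}$, yet every defender with $M\le e^{cd/\tau^2}$ has risk at least $\frac12-e^{-d/2}$ against some $K/\tau$.*

The exponents in the two parts agree up to a factor $O(\log\tau)$.

### 4.4 Provable separation in the Gaussian data model

**Data and attacks.** We use the model of Schmidt et al. (2018). The label $y$ is a uniform sign and $x\sim\mathcal N(y\mu,\sigma^2I)$. We take $\mu\in\{\pm1\}^d$ and give it to every defender. Fix $0<\alpha<1/2$ and $\varepsilon\ge0$. There is one type for each set $S$ of at most $\alpha d$ features. It rewrites the features in $S$ arbitrarily and changes each other feature by at most $\varepsilon$.

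**Theorem 5 (Separation with a known distribution).**

1. *Every defender with batch size $m$ has, against some type, risk at least*
$$\tfrac12\min\big\{1,\lfloor\alpha^2\sigma^2\rfloor/m\big\}-e^{-\alpha d/60}.$$
2. *A polynomial-time data-oblivious defender has, against every type, risk at most*
$$\frac{72}{(1-2\alpha)^2}\Big(\frac{\sigma^2}m+\frac{\sigma^2}d+\varepsilon^2\Big)+e^{-d/2}.$$

Take $\sigma^2=\sqrt{dn_0}$ as in Anonymous (2020), with $n_0$ fixed, $\varepsilon=0$ and $d\to\infty$. Part 1 with $m=1$ puts every fixed classifier at chance once a fraction $1/\sigma=\Theta(d^{-1/4})$ of the features is attacked. Adaptation tolerates 49% of the features with vanishing error, and $m\gg\sqrt d$ is necessary and sufficient for this.

## 5 Oblivious adaptation and future directions

We return to the questions of Anonymous (2020).

- *Is source data needed at test time?* No. By Corollary 1 it is enough to query models trained on pairs of attacks. By Theorem 2, pretrained classifiers and discriminators attain every achievable risk profile. Theorem 2 is an existence result for a given distribution, and it does not bound the size or training cost of these models. Finding such bounds for natural architectures is open.

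- *Why does distribution matching help?* The batch carries evidence about the attack type. By Theorem 2, averages of discriminator scores capture all of that evidence that matters. Unlike DANN, our defender keeps both heads frozen at test time.

- *Does successful clean adaptation imply robustness to norm-bounded attacks?* This was conjectured informally for DANN. If the norm is not specified, it fails for every algorithm, by a version of the example of Tramèr & Boneh (2019). Let source and target both be $x=y(1,d^{-1/2}\mathbf 1)\in\mathbb R^{d+1}$. An $\ell_\infty$ attack of radius $2/\sqrt d$ produces $y(1,-d^{-1/2}\mathbf 1)$, and an $\ell_1$ attack of radius $2$ produces its negative. For $d>4$, either attack alone can be defended perfectly. But they give the same unlabeled distribution with opposite labels, so their risks sum to at least one. Theorem 3 shows that such pairs are the only obstruction, up to a factor 2.

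Two further problems remain. Our general defender takes time polynomial in $k$, whereas Theorem 5 handles exponentially many types efficiently, and we do not know which other families allow this. We also do not know whether the factor $\log\tau$ in Theorem 4 is needed.

## A Proofs

### A.1 Proof of Corollary 1

Hanneke & Shaeiri (2026, Theorem 1) give a learner with the following guarantee, for any attack type and distribution. If $R^*$ is the best robust risk in $\mathcal H$, then with probability at least $1-\delta$ its robust risk is at most $R^*+O(\sqrt{R^*e}+e)$, where $e=(d_{\mathcal H}+\ln(1/\delta))/n$.

Run this learner on $D$ for each union $N_j\cup N_l$, obtaining $f_{\{j,l\}}$. A union bound over $l$ and integration of the tail give
$$\mathbb E_D\max_lR(f_{\{j,l\}};N_j)\le\eta_j+O(\sqrt{\eta_j\epsilon}+\epsilon).$$
Given $D$, these classifiers are $(0,1)$-defenders. Apply Theorem 1 with $q=2$ and $T=M$. Its bound is increasing and concave in the risk parameter, so Jensen's inequality finishes the proof. □

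### A.2 Proof of Proposition 1

In both tasks $y$ is a uniform sign, $\xi$ is an independent random vector, and $x=(\xi,ye_\xi)$. Differently marked vectors $e$ are distinct basis vectors. Type $j$ adds to the second block any vector from a subspace $K_j$.

**Part 1.** Let $\xi$ be uniform on $\{\pm1\}^k$, and let $K_j$ be spanned by the vectors $e_\xi+\xi_je'_\xi$ over all $\xi$. If a type-$j$ perturbation of $x$ has coordinates $a,a'$ along $e_\xi,e'_\xi$, then $a-\xi_ja'=y$.

For a set $A$ of $q$ types, predict the sign of $a-\mathrm{maj}(\xi_A)a'$, with majority ties resolved to $+1$. Against $j\in A$, this errs only if $\xi_j\ne\mathrm{maj}(\xi_A)$. By symmetry, that event has probability $(1-\gamma_q)/2$.

For the lower bound, pick $j$ uniformly and move each point to $(\xi,-y\xi_je'_\xi)$. The defender sees the pairs $(\xi,y\xi_j)$, whose joint law does not depend on $j$. So $j$ remains uniform given its view. Predicting a label amounts to predicting $\xi_j$, which fails with conditional probability at least $\mathrm{dis}(\xi_1,\dots,\xi_k)$. This has mean $(1-\gamma_k)/2$.

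**Part 2.** Identify the types with the group $G=\mathbb F_2^{\log_2k}$. Let $\xi\in\{0,1\}^{G\setminus\{0\}}$ have independent Bernoulli$(2\eta)$ coordinates. Fix signs $s_{jl}=-s_{lj}$ for $j\ne l$, and put
$$K_j=\mathrm{span}\{e_\xi+s_{jl}\,e_{\xi,\{j,l\}}\ :\ \text{all }\xi\text{ and }l\ne j\text{ with }\xi_{j+l}=1\}.$$

Fix distinct $j,l$. If $\xi_{j+l}=0$, consider the linear functional with
$$e_\xi\mapsto1,\qquad e_{\xi,\{j,h\}}\mapsto-s_{jh},\qquad e_{\xi,\{l,h\}}\mapsto-s_{lh}\qquad(h\notin\{j,l\}),$$
which is zero on the other basis vectors. It vanishes on $K_j+K_l$, so it recovers $y$. If $\xi_{j+l}=1$, guess uniformly. The risk is $\eta$.

For the lower bound, pick $j$ uniformly. With probability at least $1-e^{-(k-1)(2\eta)^M}$, some $h\ne0$ has $\xi_h=1$ at all $M$ test points. Take the first such $h$, put $l=j+h$, and move each point to $(\xi,-ys_{jl}e_{\xi,\{j,l\}})$. Replacing $j$ by $l$ and flipping all labels preserves both the probability and the submitted batch. So the conditional error is $1/2$. □

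## B More on the threat model

**May the attacker choose its type after seeing the data?** Yes. The inequality of Lemma 2 holds for all $j$ at once. Theorem 1 then holds with $\max_j\eta_j$ in place of $\eta_j$ and $b=q\ln k/T$, by taking the maximum in its proof over all pairs $(j,A)$ with $j\in A$.

**May a batch mix several types?** A union of $s$ types is itself a type. Allowing all such unions replaces $\ln k$ by at most $s\ln k$, and the hypothesis of Theorem 1 then concerns pairs of unions.

**May the target domain be hidden too?** Yes. The proofs of Theorems 1 and 2 are unchanged if each type $j$ has its own target distribution $P_j$.

## C Related work

**Several attack types.** Tramèr & Boneh (2019) exhibit pairs of types that no fixed classifier withstands, and they introduce attacks that interpolate between two balls. Dai et al. (2022), Lechner et al. (2023) and Montasser et al. (2024) learn fixed classifiers under unforeseen, uncertain or multiple perturbations. By Proposition 1, no fixed classifier has a guarantee like that of Theorem 1.

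**Adaptation.** Montasser et al. (2022) prove transductive guarantees for a known perturbation set, and Goldwasser et al. (2020) handle arbitrary test points by abstaining. Jhawar & Wang (2026) study when unlabeled evidence determines the best adaptation action. Lemma 4 uses only i.i.d. attacks, so Theorem 2 upgrades robustness against those to robustness against an attacker who sees the whole batch. Blanc & Valiant (2025) prove an equivalence of this kind for general statistical tasks, with an overhead that depends on the domain size.

**Techniques.** Selection by pairwise comparison goes back to Birgé (1983) and Yatracos (1985), and Bousquet et al. (2019) use a minimax argument to obtain an optimal factor in density estimation. Considering two corruption patterns at a time is the standard criterion for zero-error decoding, as in Fawzi et al. (2014). The sampling step in Lemma 2 is Maurey's empirical method, in the spirit of the dimension-free Helly theorem of Adiprasito et al. (2020).

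Our online defender follows ideas from approachability with partial monitoring (Perchet, 2011) and exploration by optimization (Lattimore & Szepesvári, 2020). The link between robust risk and matchings is due to Bhagoji et al. (2019) and Pydi & Jog (2020). Theorem 4 uses the tensor-power method of Barvinok (2014) and a Gaussian version of the task of Gilmer et al. (2018). The algorithm in Theorem 5 is the filter of Diakonikolas et al. (2016), applied to features instead of examples. Its breakdown point $1/2$ is known (Zhu et al., 2022), and we include a short analysis for completeness.

## D Proof of Theorem 1

The proof uses two lemmas.

**Lemma 1.** *The relations in (2) hold.*

*Proof.* Put $e=1-\max_cp(c)$ and let $\hat p$ be the empirical distribution of the $q$ draws, so that $\mathrm{dis}=1-\max_c\hat p(c)$.

For $q=2$, we have $\mathbb E\,\mathrm{dis}=(1-\|p\|_2^2)/2\ge e/2$, with equality for uniform $p$. For larger $q$, $\hat p$ is the average of the empirical distributions of all pairs of draws. Since $1-\max$ is concave, $\lambda_q\le2$.

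If $e\ge1/4$, then
$$\mathbb E\,\mathrm{dis}\ge e-\mathbb E\|\hat p-p\|_2\ge e-q^{-1/2}\ge e(1-4/\sqrt q).$$
If $e<1/4$, let $\hat e$ be the fraction of draws that differ from the mode of $p$. Then $\mathrm{dis}\ge\hat e-(2\hat e-1)^+$, and
$$2\hat e-1\le2(\hat e-e)-\tfrac12\le2(\hat e-e)^2.$$
Hence $\mathbb E\,\mathrm{dis}\ge e(1-2/q)$. So $\lambda_q\le(1-4/\sqrt q)^{-1}\le1+8/\sqrt q$ for $q\ge64$. For smaller $q$ the bound follows from $\lambda_q\le2$.

For binary labels, $\mathbb E\,\mathrm{dis}$ is the Bernstein polynomial of the concave function $\min(p,1-p)$, and is therefore concave in $p$. It vanishes at $0$ and $1$ and equals $(1-\gamma_q)/2$ at $1/2$. Thus it is at least $(1-\gamma_q)\min(p,1-p)$, with equality at $1/2$. □

A *system of critics* for a batch of size $M$ is an array of real numbers $c_{a,s}(i,y)$, indexed by $a\in[k]^q$, $s\in[q]$, $i\in[M]$ and $y\in\mathcal Y$, such that
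$$\frac1q\sum_{s=1}^qc_{a,s}(i,y^s)\ge\mathrm{dis}(y^1,\dots,y^q)\qquad\text{for all }a,i,y^1,\dots,y^q.\tag{3}$$
Put
$$C_{a,s}(\mathbf y)=\frac1M\sum_ic_{a,s}(i,y_i),\qquad S_j(\mathbf y)=\max_{(a,s):\,a_s=j}C_{a,s}(\mathbf y).$$

**Lemma 2 (Aggregation).** *For every system of critics there is $\mathbf u\in\Delta(\mathcal Y)^M$ such that*
$$L(\mathbf u,\mathbf y)\le\lambda_qS_j(\mathbf y)\qquad\text{for all }j\in[k]\text{ and }\mathbf y\in\mathcal Y^M.$$
*It can be found by a linear program of size polynomial in $M$, $|\mathcal Y|$ and $k^q$.*

*Proof.* Extend $L(\mathbf u,\cdot)$ and $C_{a,s}$ linearly to fractional labelings $\mathbf p\in\Delta(\mathcal Y)^M$, and define $S_j(\mathbf p)$ by the same maximum. Let $\nu$ be a finitely supported distribution on pairs $(j,\mathbf p)$, and put $\bar{\mathbf p}=\mathbb E_\nu\mathbf p$.

Independently for $s=1,\dots,q$, draw $(a_s,\mathbf p^s)\sim\nu$ and then labels $y_i^s\sim p_i^s$. For each $i$, the labels $y_i^1,\dots,y_i^q$ are i.i.d. with law $\bar p_i$. By (3) and (1),
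$$\begin{aligned}\mathbb E_\nu S_j(\mathbf p)&\ge\mathbb E\,\frac1q\sum_sC_{a,s}(\mathbf p^s)=\mathbb E\,\frac1q\sum_sC_{a,s}(\mathbf y^s)\ge\frac1M\sum_i\mathbb E\,\mathrm{dis}(y_i^1,\dots,y_i^q)\\&\ge\frac1{\lambda_qM}\sum_i\Big(1-\max_c\bar p_i(c)\Big)=\frac1{\lambda_q}\min_{\mathbf u}\mathbb E_\nu L(\mathbf u,\mathbf p).\end{aligned}$$
By the minimax theorem, any finitely many of the constraints $L(\mathbf u,\mathbf p)\le\lambda_qS_j(\mathbf p)$ have a common solution $\mathbf u$. By compactness, all of them do.

For the algorithm, fix $j$ and apply the minimax theorem again. The constraints for $j$ hold for all $\mathbf p$ if and only if some probability vector $w_j$ on $\{(a,s):a_s=j\}$ satisfies
$$\sum_i\max_y\Big[1-u_i(y)-\lambda_q\sum_{a,s}w_j(a,s)\,c_{a,s}(i,y)\Big]\le0.$$
With one auxiliary variable for each maximum, this is a linear program in $\mathbf u,w_1,\dots,w_k$. □

**The defender.** Split $D$ and $U$ into $T$ blocks each, of sizes $n$ and $m$. Run every $\Gamma_A$ on the corresponding blocks with fresh coins, and concatenate its sampled predictions into $\hat{\mathbf y}^A$. Let $A(a)$ be the set of entries of $a$, and put
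$$c_{a,s}(i,y)=\mathbb 1[\hat y_i^{A(a)}\ne y].$$
A single label disagrees with at least a fraction $\mathrm{dis}(y^1,\dots,y^q)$ of the labels $y^s$, so (3) holds. Output the $\mathbf u$ of Lemma 2.

**Analysis.** Fix an attacker of type $j$. Let $E_{A,h}\in[0,1]$ be the error of $\hat{\mathbf y}^A$ on block $h$. By Lemma 2, the defender's loss is at most $\lambda_q\max_{A\ni j}\frac1T\sum_hE_{A,h}$. There are at most $k^{q-1}$ such sets $A$.

Given $D,V,U$, the errors $E_{A,h}$ are independent over $h$. Their conditional means are at most $\Phi_{A,h}$, the supremum of the expected error over all type-$j$ perturbations of block $h$. The variable $\Phi_{A,h}$ depends only on block $h$ of $(D,V)$, and its mean is at most $\eta_j$ when $j\in A$. Hence, for $\theta>0$,
$$\mathbb E\,e^{\theta\sum_hE_{A,h}}\le\mathbb E\prod_h\big(1+(e^\theta-1)\Phi_{A,h}\big)\le e^{T\eta_j(e^\theta-1)}.$$
Summing over $A$ and applying Jensen's inequality gives, for $0<\theta<1$,
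$$\mathbb E\max_{A\ni j}\frac1T\sum_hE_{A,h}\le\frac{b+\eta_j(e^\theta-1)}\theta\le\eta_j+\frac b\theta+\frac{\eta_j\theta}{2(1-\theta)}.$$
The infimum over $\theta$ is $\eta_j+\sqrt{2\eta_jb}+b$. □

## E Proof of Theorem 2

We convert models into a defender, and then a defender into models.

**Lemma 3.** *Suppose that for every $t$ with coordinates in $\frac1q\mathbb Z$ we have a $t$-model $(f^t,g^t)$ with $R_j(f^t,g^t)\le r_j$ for all $j$. Suppose that each function $\ell(f^t(z),y)+g_j^t(z)$ takes values in an interval of length $B$. Then a defender that evaluates only these models on a batch of size $M$ has risk at most $\lambda_q\big(r_j+B\sqrt{q\ln k/(2M)}\big)$ against every $j$.*

*Proof.* Let $t(a)$ be the empirical distribution of the tuple $a$, and put
$$c_{a,s}(i,y)=\ell(f^{t(a)}(z_i),y)+g^{t(a)}_{a_s}(z_i).$$
In (3), the first terms average to at least $\mathrm{dis}(y^1,\dots,y^q)$. The second terms average to $\sum_jt(a)_j\,g_j^{t(a)}(z_i)\ge0$. So Lemma 2 applies.

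Under a type-$j$ attack, replace each $z_i$ by its worst case in $N_j(x_i)$, separately for each model. This bounds $S_j(\mathbf y)$ by a maximum of at most $k^q$ averages of i.i.d. variables, each with mean at most $r_j$ and range at most $B$. Hoeffding's maximal inequality gives the claim. □

**Lemma 4.** *For every $(n,m)$-defender $\Gamma$ and every $t$, there is a $t$-model with $R_j(f,g)=r_j(\Gamma)$ for all $j$. Moreover $|g_j|\le2m$, and $\ell(f(z),y)+g_j(z)$ takes values in an interval of length $2m$.*

*Proof.* Write $r_j=r_j(\Gamma)$. Let $\mathcal Q_j$ be the polytope of laws of $(z,y)$ obtained by drawing $(x,y)\sim P$ and then a random $z\in N_j(x)$.

For a distribution $\mu$ on $\mathcal X$, define $f_\mu(z)$ as follows. Draw a fresh $D$, insert $z$ at a uniformly random position among $m-1$ independent draws from $\mu$, and take the expected prediction of $\Gamma$ at that position.

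Fix $Q_j\in\mathcal Q_j$ with input marginals $\mu_j$, and put $\mu=\sum_jt_j\mu_j$. Perturbing the points independently according to $Q_j$ is a legal attack, so $\mathbb E_{Q_j}\ell(f_{\mu_j}(z),y)\le r_j$. Changing the law of the other $m-1$ points gives
$$\mathbb E_{Q_j}\ell(f_\mu(z),y)\le r_j+(m-1)\,\mathrm{TV}(\mu_j,\mu).\tag{4}$$

For functions $h_1,\dots,h_k:\mathcal X\to[0,1]$, put $g_j=(m-1)\big(\sum_lt_lh_l-h_j\big)$. Then $\sum_jt_jg_j=0$ and $|g_j|\le m-1$. The choice $h_j=\mathbb 1[\mu_j>\mu]$ gives
$$\sum_jt_j\mathbb E_{\mu_j}g_j=(m-1)\sum_jt_j\big(\mathbb E_\mu h_j-\mathbb E_{\mu_j}h_j\big)=-(m-1)\sum_jt_j\mathrm{TV}(\mu_j,\mu).$$
This cancels the extra terms in (4), so
$$\max_{Q_1,\dots,Q_k}\ \min_{f,h}\ \sum_jt_j\,\mathbb E_{Q_j}\big[\ell(f(z),y)+g_j(z)\big]\le\sum_jt_jr_j.$$
The objective is affine in each player's variables, and both players range over polytopes. The minimax theorem gives a single $(f,g)$ with $\sum_jt_jR_j(f,g)\le\sum_jt_jr_j$.

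Finally, add the constant $r_j-R_j(f,g)$ to $g_j$. These constants have nonnegative $t$-average, so the result is still a $t$-model. Each has absolute value at most $m$, which gives the stated bounds. □

**Part 1.** Necessity follows from Lemma 4. For sufficiency, fix $q$ and $\delta$. For each of the finitely many $t$ in Lemma 3, take a $t$-model with $\sum_jt_jR_j\le\sum_jt_jr_j+\delta$. Shift its discriminator as above so that $R_j=r_j+\delta$ for all $j$. These models are bounded because $\mathcal X$ is finite. Apply Lemma 3 and let $M\to\infty$, then $q\to\infty$ and $\delta\to0$.

**Part 2.** Combine Lemmas 3 and 4 with $B=2m$, $q=\lceil256/\delta^2\rceil$ and $M\ge32m^2q\ln k/\delta^2$. The risk is at most $(1+\delta/2)(r_j+\delta/4)\le r_j+\delta$.

**Part 3.** Use the models of Lemma 4, starting from uniform weights. Let $t^i$ be the weights in round $i$, let $\ell_i$ be the loss, and put $G_{ij}=g_j^{t^i}(z_i)\in[-2m,2m]$.

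Exponential weights with a suitable step size has regret at most $B\sqrt{M\ln k/2}$ on every loss sequence with range $B$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hence, for every $j$,
$$\sum_iG_{ij}\ge\sum_i\sum_lt_l^iG_{il}-m\sqrt{8M\ln k}\ge-m\sqrt{8M\ln k}.$$
The example $(x_i,y_i)$ is independent of $t^i$. Under a type-$j$ attack we therefore have $\mathbb E[\ell_i+G_{ij}]\le r_j$. Summing over $i$ completes the proof. □

## F Proofs of Theorems 3 and 4

### F.1 Proof of Theorem 3

**Part 1.** Let $\bar K=(K_j+K_l)/2$. Join a positive atom $x$ of $P$ to a negative atom $x'$ when $x'-x\in K_j+K_l$. Equivalently, $x+\bar K$ meets $x'+\bar K$. Let $\pi$ be a maximum fractional matching in this graph with vertex capacities $P$, and let $\nu$ be its total weight.

By linear programming duality, there is $w\ge0$ on the atoms with $\mathbb E_Pw=\nu$ whose values sum to at least one on each edge. At $z$, predict $+1$ with probability equal to the maximum of $(1-w(x,+1))^+$ over positive atoms $x\in z+\bar K$, or zero if there are none. This classifier has robust loss at most $w$ at every atom. Thus $\kappa(K_j,K_l)\le\nu$.

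For each edge, write $x'-x=a+a'$ with $a\in K_j$ and $a'\in K_l$. Assign a test point to an incident edge $e$ with probability $\pi_e$ divided by the mass of its atom, and leave unassigned points unchanged. Consider the two attacks
$$\text{type }j:\ \ x\mapsto x+a,\quad x'\mapsto x'-a=x+a';\qquad\qquad\text{type }l:\ \ x\mapsto x+a',\quad x'\mapsto x'-a'=x+a.$$
Both put mass $\pi_e$ on each of $x+a$ and $x+a'$, with opposite labels. We can therefore couple them so that the batches are identical and each label differs with probability $2\nu$. It follows that $r_j+r_l\ge2\nu$.

**Part 2.** For each pair choose a classifier $f_{jl}=f_{lj}$ with robust risk at most $\kappa'$ against $(K_j+K_l)/2$. Let $w_{jl}(x,y)\in[0,1]$ be its robust loss at $(x,y)$, and define
$$c_{jl}(z,y)=\inf_{x\in z+K_j}w_{jl}(x,y).$$
If $x\in z+K_j$ and $x'\in z+K_l$, then $(x+x')/2$ lies in the midpoint ball around both points. Hence
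$$c_{jl}(z,y)+c_{lj}(z,y')\ge\mathbb 1[y\ne y'].$$
This is (3) for $q=2$, with critics $c_{jl}(z_i,\cdot)$ and $c_{lj}(z_i,\cdot)$ for the tuple $(j,l)$.

Under a type-$j$ attack, $c_{jl}(z_i,y_i)\le w_{jl}(x_i,y_i)$. Lemma 2 and Hoeffding's maximal inequality give
$$r_j\le2\,\mathbb E\max_l\frac1M\sum_iw_{jl}(x_i,y_i)\le2\kappa'+\sqrt{2\ln k/M}.\qquad\square$$

### F.2 Proof of Theorem 4

Let $B$ be the Euclidean unit ball and $h_K$ the support function of $K$. We use John's theorem (John, 1948) in the following form. A compact set spanning $\mathbb R^H$ contains at most $H(H+1)/2$ points whose symmetric convex hull, dilated by $\sqrt H$, contains the set.

**Part 1.** Scale so that $B\subseteq K\subseteq\rho B$ for all $K\in\mathcal K$. Put $p=\lceil20d/\tau^2\rceil$ and $H=\binom{d+p-1}p$. Since $\tau\ge5$,
$$H^{1/p}\le e(1+d/p)\le e(1+\tau^2/20)\le\tau^2/4.$$

Apply John's theorem to $\{x^{\otimes p}:x\in K\}$ in the $H$-dimensional space of symmetric tensors, and pair with $u^{\otimes p}$. We obtain at most $H^2$ points $x_i\in K$ such that
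$$h_K(u)^p\le\sqrt H\max_i|\langle u,x_i\rangle|^p\qquad\text{for all }u.$$
So $Q=\mathrm{conv}\{\pm x_i\}$ satisfies $(2/\tau)K\subseteq Q\subseteq K$.

Round the $x_i$ to a fixed $\frac2{3\tau}$-net of $\rho B$ with at most $(4\tau\rho)^d$ points. The rounding errors lie in $Q/3$, so the rounded polytope $Q'$ satisfies $|h_{Q'}-h_Q|\le h_Q/3$. Hence $\tilde K=\frac34Q'$ satisfies $K/\tau\subseteq\tilde K\subseteq K$.

The number $k$ of distinct sets $\tilde K$ obeys
$$\ln k\le H^2d\ln(4\tau\rho)\le\tau^{4+80d/\tau^2}d\ln(4\tau\rho).$$
Shrinking the balls cannot increase $\kappa$. Apply Theorem 3(2) to the sets $\tilde K$ with $\kappa'=\kappa+\delta/4$.

**Part 2.** Let the classes be equally likely, with $x\sim\mathcal N(0,I)$ for $y=-1$ and $x\sim\mathcal N(0,2I)$ for $y=+1$. Put $J=\lfloor e^{d/(2048\tau^2)}\rfloor$. Let $\mathcal K$ consist of all sets
$$\tau\,\mathrm{conv}\big(B\cup\{\pm a_1,\dots,\pm a_J\}\big),\qquad\|a_i\|\le2\sqrt d.$$

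Fix two members with midpoint $\bar K$. Predict $-1$ on $\sqrt{1.2d}\,B+\bar K$ and $+1$ elsewhere. This is robustly correct at every negative point with $\|x\|^2\le1.2d$.

Consider a positive point with $1.8d\le\|x\|^2\le4d$ and $|\langle a,x\rangle|\le d/(8\tau)$ for all $2J$ generators $a$. Since $\tau\le\sqrt d/16$, it has $h_{\bar K}(x)\le d/8$. So $\|x+u\|^2\ge1.3d$ for all $u\in2\bar K$, and the classifier is robustly correct there as well. Gaussian tail bounds now give
$$\kappa\le4Je^{-d/(1024\tau^2)}+O(e^{-\Omega(d)})\le Ce^{-cd/\tau^2}.$$

For $M\le J$, draw the generators $a_i$ independently from $\mathcal N(0,I)$. Add $a_i$ to the $i$-th test point whenever $y_i=-1$. The batch is then i.i.d. $\mathcal N(0,2I)$ and independent of the labels, so the average error is $1/2$. All generators have norm at most $2\sqrt d$ except with probability at most $Je^{-0.8d}\le e^{-d/2}$. Hence some legal choice of generators gives error at least $\frac12-e^{-d/2}$. □

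## G Proof of Theorem 5

Multiply feature $h$ by $\mu_h$, and let $Z_h\in\mathbb R^m$ list its values across the batch. Before the attack, given $\mathbf y$, the $Z_h$ are i.i.d. $\mathcal N(\mathbf y,\sigma^2I)$. Labeling the batch is therefore a robust mean estimation problem in which the features are the samples.

**Part 1.** Let $b=\min\{m,\lfloor\alpha^2\sigma^2\rfloor\}$, which we may assume is positive. Let $\mathbf y'$ be $\mathbf y$ with its first $b$ signs flipped. The Gaussian densities $p_{\mathbf y}$ and $p_{\mathbf y'}$ have total variation distance
$$\Delta\le\frac{2\sqrt b}{\sigma\sqrt{2\pi}}\le0.8\alpha,$$
and $\Delta$ does not depend on $\mathbf y$.

Put each feature in $S$ independently with probability $\Delta/(1+\Delta)$. For $h\in S$, replace $Z_h$ by a draw from $(p_{\mathbf y'}-p_{\mathbf y})^+/\Delta$. The $Z_h$ are now i.i.d. with density $\max(p_{\mathbf y},p_{\mathbf y'})/(1+\Delta)$, which is symmetric in $\mathbf y$ and $\mathbf y'$. So each of the first $b$ predictions errs with probability $1/2$. By Chernoff's bound, $\Pr[|S|>\alpha d]\le e^{-\alpha d/60}$. Some legal $S$ therefore gives the stated risk.

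**Part 2.** Put $\beta=1-2\alpha$, $G=[d]\setminus S$ and $s=2\sigma(1+\sqrt{m/d})+\varepsilon\sqrt m$. With probability at least $1-e^{-d/2}$, a standard Gaussian $m\times d$ matrix has operator norm at most $2(\sqrt d+\sqrt m)$. On this event,
$$\frac1d\sum_{h\in G}\langle u,Z_h-\mathbf y\rangle^2\le s^2\qquad\text{for every unit vector }u.\tag{5}$$

*The algorithm.* Start with weights $w_h=1$ and repeat the following steps.

1. Compute the weighted mean $\nu$ of the $Z_h$. Compute the top eigenvalue $\Lambda$ and a corresponding unit eigenvector $u$ of $\frac1d\sum_hw_h(Z_h-\nu)(Z_h-\nu)^\top$.
2. If $\Lambda\le2s^2/\beta$, output $\mathrm{sign}(\nu)$.
3. Otherwise put $\rho_h=\langle u,Z_h-\nu\rangle^2$. Multiply each positive weight by $1-\rho_h/\rho_{\max}$, where the maximum is over positive weights.

*The invariant.* Let $w_G=\frac1d\sum_Gw_h$ and $w_S=\frac1d\sum_Sw_h$. We claim that $w_G-w_S\ge\beta$ throughout. This holds at the start. Put $T_G=\frac1d\sum_Gw_h\rho_h$ and $T_S=\frac1d\sum_Sw_h\rho_h$. An update lowers $w_G$ and $w_S$ in proportion to $T_G$ and $T_S$, so it suffices to show that $T_G\le T_S$.

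Let $A=\frac1d\sum_Gw_h\langle u,Z_h-\nu\rangle$. The same sum over $S$ equals $-A$, so $A^2\le w_ST_S$ by Cauchy–Schwarz. The variance decomposition on $G$, together with (5) and the invariant, gives
$$T_G\le s^2+A^2/w_G\le s^2+(1-\beta)T_S.$$
If $T_G>T_S$, this yields $T_G\le s^2/\beta$. Then $\Lambda=T_G+T_S<2s^2/\beta$, and the algorithm would have stopped. This proves the claim.

*The output.* Each update sets a weight to zero, so the algorithm stops within $d$ rounds. At that point, apply (5) and the bound on $\Lambda$ in the direction of $\nu-\mathbf y$:
$$\beta\|\nu-\mathbf y\|^2\le w_G\|\nu-\mathbf y\|^2\le2\Lambda+2s^2\le6s^2/\beta.$$
Each wrong sign contributes at least one to $\|\nu-\mathbf y\|^2$. So the error is at most
$$\frac{6s^2}{\beta^2m}\le\frac{72}{\beta^2}\Big(\frac{\sigma^2}m+\frac{\sigma^2}d+\varepsilon^2\Big).$$
If (5) fails, the algorithm may output arbitrary labels after at most $d$ rounds, which adds at most $e^{-d/2}$ to the risk. □
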